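# Global Optimization from an Optimality Test for Smooth Nonconvex Functions on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a function on the unit cube of $\mathbb R^n$ whose values and gradients can be evaluated, and let $L$ bound $f$ and its first three derivatives. Consider two tasks:

1) Given a vector $c$ and a point $x$, decide whether $x$ is a global maximizer of $y\mapsto f(y)+c\cdot y$.
2) Given $\epsilon>0$, find a point whose value is within $\epsilon$ of the global maximum of $f$.

With an oracle for the first task, a randomized algorithm solves the second in a number of calls and real arithmetic operations polynomial in $n$, $L$ and $1/\epsilon$. No concavity is assumed, and 0/1-variables may be present. The statement becomes false if only two derivatives are bounded.

The same method turns exact optimality tests for the planar Euclidean Traveling Salesman Problem and for $k$-means into randomized fully polynomial approximation schemes with additive error.

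**Key words:** Global optimization, optimality test, homotopy method, oracle complexity.

**Zusammenfassung:** Eine Funktion auf dem Einheitswürfel sei samt ihren ersten drei Ableitungen durch $L$ beschränkt. Sind Werte, Gradienten und ein globaler Optimalitätstest für ihre linearen Störungen verfügbar, so läßt sich ihr Maximum randomisiert bis auf $\epsilon$ bestimmen. Die Schrittzahl ist polynomial in der Dimension, in $L$ und in $1/\epsilon$.

## 1 Introduction

We study the problem of maximizing a function $f$ over
$$X=Y\times[0,1]^d\subseteq[0,1]^n,\qquad \emptyset\ne Y\subseteq\{0,1\}^{n-d}.$$
The main case is the purely continuous one, $d=n$. Write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the maximum, sum and Euclidean norms. We assume that $f$ is three times continuously differentiable in the continuous variables, and that a number $L\ge1$ is known with
$$|f|\le L,\qquad |D^jf(x)[v_1,\dots,v_j]|\le L|v_1|\cdots|v_j|\quad(j=1,2,3).$$
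We are given one element of $Y$, and we can evaluate $f$, its gradient, and membership in $Y$. With this information alone, approximating the maximum takes exponentially many evaluations, even for $d=n$ [12].

Put $f_c(x)=f(x)+c\cdot x$, and call $x\in X$ *$\eta$-optimal for $c$* if $f_c(x)\ge\max f_c-\eta$. An *$\eta$-test* receives $x\in X$ and $c\in\mathbb R^n$. It must accept if $x$ is the unique maximizer of $f_c$, and reject if $x$ is not $\eta$-optimal for $c$. Otherwise it may answer arbitrarily. An exact optimality test is an $\eta$-test for every $\eta$.

**Theorem 1.1:** *There are a polynomial $\pi=\pi(n,L,1/\epsilon)$ and a randomized algorithm with the following property. Under the assumptions above, given $\epsilon\in(0,1)$ and a $1/\pi$-test, the algorithm finds with probability at least $3/4$ a point $x\in X$ with $f(x)\ge\max f-\epsilon$. It uses at most $\pi$ tests, evaluations and real arithmetic operations.*

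Hohmann and Kern [6] obtained an approximation algorithm of this kind for Max-Cut. They suggested that their homotopy should apply more widely, and asked for a general result behind their examples. For linear 0/1-programs, Schulz [15] showed that testing optimality and optimizing are polynomially equivalent. In that setting distinct solutions are far apart, and each is optimal on a whole cone of objectives. Both properties are lost here. An interior point maximizes $f_c$ for at most one $c$. As $c$ varies, the maximizer may drift, become degenerate, or make jumps of any length.

Section 2 develops a homotopy that works for an arbitrary convex optimal value function. Along a randomly shifted segment of objectives, the nearly optimal solutions are at each moment close to a single line. When the optimum jumps, the test reveals that line. Section 3 proves Theorem 1.1. Section 4 treats geometric problems, in which only the input points can be moved. Section 5 shows that the third derivative cannot be omitted from Theorem 1.1. Related work is discussed in Section 6.

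## 2 Following the Optimum Across a Jump

Let $S$ be the segment from $p^0$ to $p^1$ in $\mathbb R^n$, let $\ell\ge\max\{1,|p^1-p^0|_1\}$, and let $0<\sigma\le1$. Let $W$ be a convex function on an open convex set $\Omega\supseteq S+[-\sigma,2\sigma]^n$, with all subgradients in $[-1,1]^n$. Recall that
$$(g-g')\cdot(q-q')\ge0\qquad\text{for } g\in\partial W(q),\ g'\in\partial W(q').\tag{1}$$
Define the convex set
$$D_\rho(p)=\{g\in[-1,1]^n:\ W(q)\ge W(p)+g\cdot(q-p)-\rho\ \text{ for all }q\in\Omega\}.$$
Since $|W(q)-W(p)|\le|q-p|_1$, we have
$$\partial W(q)\subseteq D_\rho(p)\qquad\text{whenever } 2|q-p|_1\le\rho.\tag{2}$$

The only randomness is a shift $\xi$, whose coordinates are independent and uniform on $\{\sigma/N,2\sigma/N,\dots,\sigma\}$. A coordinate falls into a given interval of length $b\ge\sigma/N$ with probability at most $2b/\sigma$. All lengths to which we apply this are inverse polynomials independent of $N$. We therefore choose $N$ last, and do not mention it again.

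Call $p$ *$(k,a,\rho)$-wide* if the projection of $D_\rho(p)$ onto some $k$ coordinates contains a cube of side $a$. All cubes are axis-parallel.

**Lemma 2.1:** *Fix $p$ with $p+[0,\sigma]^n\subseteq\Omega$.*

*(a) Let $I$ be a set of $k$ coordinates and $C\subseteq\mathbb R^I$ a fixed cube of side $b$. The projection of $D_\rho(p+\xi)$ contains $C$ with probability at most $(4\rho/(\sigma b))^k$.*

*(b) The point $p+\xi$ is $(k,a,\rho)$-wide with probability at most $(32n\rho/(\sigma a^2))^k$.*

*Proof:* (a) Suppose that the projections at $q$ and at $q+v$ both contain $C$, where $v$ is supported on $I$. Using opposite corners of $C$, choose $g\in D_\rho(q)$ and $g'\in D_\rho(q+v)$ with $(g-g')\cdot v=b|v|_1$. Adding
$$W(q+v)\ge W(q)+g\cdot v-\rho,\qquad W(q)\ge W(q+v)-g'\cdot v-\rho$$
gives $|v|_1\le2\rho/b$. Thus, once the coordinates of $\xi$ outside $I$ are fixed, the event confines each remaining coordinate to an interval of length $2\rho/b$.

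(b) A cube of side $a$ in $[-1,1]^I$ contains one of at most $(4/a)^k$ grid cubes of side $a/2$. Apply (a) to these cubes and to the at most $n^k$ sets $I$. □

Fix $0<r\le1$ and put $\delta=r^2/100$. A *probe of radius $r$* receives a point $p$ and a guess $z$. It either returns a vector within distance $\delta$ of $\partial W(p)$, or it fails. It may fail only if $|g-z|>r$ for some $g\in\partial W(p)$. Unless stated otherwise, distances refer to the maximum norm. Sections 3 and 4 will build probes from optimality tests.

For an integer $T$, consider the *nodes* $p^0+\frac tT(p^1-p^0)+\xi$, $t=0,\dots,T$. Put $\tau=\ell/T$ and $R=16\tau/r$. We want $T$ and $0<\kappa\le\tau$ such that

(A) no node is $(2,\,r\delta/16,\,4R)$-wide;

(B) no node is $(1,\,\delta,\,2\kappa)$-wide.

By Lemma 2.1(b), a given node violates (A) with probability $O(n^2\ell^2/(\sigma^2r^{14}T^2))$. There are only $T+1$ nodes, so (A) holds with probability at least $31/32$ for a polynomially large $T$. Increasing $T$, we also obtain $2R\le\omega$ for any prescribed $\omega\in(0,\sigma]$. Next choose $\kappa\le\tau$ with $64(T+1)n\kappa/(\sigma\delta^2)\le1/32$. Then (B) also holds with probability at least $31/32$. Finally choose $h\le\delta\kappa$ such that $R/h$ is an integer.

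Let $e_1,\dots,e_n$ be the unit vectors and $e_0=0$. The following procedure receives consecutive nodes $p,p'$ and a vector $z$ within $\delta$ of $\partial W(p)$.

> **PROCEDURE NEXT NODE**
>
> 1. Probe $p'$ with guess $z$. IF this succeeds, STOP.
> 2. Start an empty list. FOR every $e\in\{\pm e_1,\dots,\pm e_n\}$ DO
>    - Probe all points $q_j(s)=p+\kappa e_j+se$ with guess $z$, where $j=0,\dots,n$ and $s=0,h,2h,\dots,R$.
>    - For each returned $\tilde g$ with $|\tilde g-z|>r/4$, add $(\tilde g-z)/|\tilde g-z|$ to the list.
>    - IF a failure occurs for every $j$, let $s_j$ be the least $s$ at which it does, and add $\big((s_0-s_j)/\kappa\big)_{j=1}^n$ to the list.
> 3. FOR every $v$ on the list and every $s\in\frac r2\mathbb Z\cap[-3,3]$, probe $p'$ with guess $z+sv$. STOP at the first success.

Assume (A) and (B), and suppose that step 1 fails. Choose $g_0\in\partial W(p)$ with $|g_0-z|\le\delta$ and $g_1\in\partial W(p')$ with $|g_1-z|>r$. Write
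$$g_1-g_0=\lambda u,\qquad |u|=1,\qquad r-\delta<\lambda\le2.$$
We analyze a round of step 2 in which $e=\pm e_i$ satisfies $u\cdot e=1$. By (2), the set $D=D_{4R}(p)$ contains $g_0$, $g_1$ and all subgradients at the points $q_j(s)$. For $g\in D$ write
$$g-g_0=\alpha(g)u+w(g),\qquad \alpha(g)=(g-g_0)\cdot e,$$
so that $w(g)\cdot e=0$.

**Claim 1:** $|w(g)|\le\delta$ for all $g\in D$.

*Proof:* Suppose $|w(g)_j|>\delta$. The projection of the triangle $g_0,g_1,g$ onto the coordinates $i,j$ has area $\lambda|w(g)_j|/2>r\delta/4$. It lies in $[-1,1]^2$, so its perimeter is at most 8. Its inradius therefore exceeds $r\delta/16$, contrary to (A). □

**Claim 2:** If some probe of this round returns $\tilde g$ with $\nu=|\tilde g-z|>r/4$, then $(\tilde g-z)/\nu$ is within $24\delta/r$ of $u$ or $-u$.

*Proof:* By Claim 1, $\tilde g-z=\alpha u+w'$ for some $\alpha$ and some $w'$ with $|w'|\le3\delta$. Hence $|\alpha|$ differs from $\nu$ by at most $3\delta$, and the distance in question is at most $6\delta/\nu$. □

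For the next two claims, assume that no probe of this round returns such a vector.

**Claim 3:** At each successful point $q_j(s)$ there is a subgradient with $\alpha\le r/3$. At each failing point there is one with $\alpha\ge2r/3$. For every $j$, the probe succeeds at $s=0$ and fails at $s=R$.

*Proof:* At a successful point, some subgradient is within $r/4+2\delta\le r/3$ of $g_0$.

By (2) and (B), every $g'\in\partial W(q_j(0))$ is within $\delta$ of $g_0$, so the probe at $s=0$ succeeds. At a failing point, Claim 1 gives a subgradient $g$ with $|\alpha(g)|>r-2\delta$. By (1), $\alpha(g)\ge\alpha(g')\ge-\delta$. Thus $\alpha(g)\ge2r/3$.

Finally, let $g\in\partial W(q_j(R))$. Applying (1) to $g$ and $g_1$ gives
$$R(\alpha(g)-\lambda)\ge-2(\kappa+\tau)\ge-rR/4.$$
So $\alpha(g)>r/3$ for every such $g$, and the probe at $s=R$ cannot have succeeded. □

**Claim 4:** $|u_j-(s_0-s_j)/\kappa|\le7\delta/r$ for $j=1,\dots,n$.

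*Proof:* Take a failing point $q^+$ on one of the rays $q_0(\cdot)$, $q_j(\cdot)$ and a successful point $q^-$ on the other. Let $g^+,g^-$ be the subgradients from Claim 3. Up to a multiple of $e$, the vector $q^+-q^-$ equals $\pm\kappa e_j$. Hence (1) and Claim 1 give
$$\big(\alpha(g^+)-\alpha(g^-)\big)\,u\cdot(q^+-q^-)\ge-2\delta\kappa,$$
and so $u\cdot(q^+-q^-)\ge-6\delta\kappa/r$. Apply this to the pairs $(q_j(s_j),q_0(s_0-h))$ and $(q_0(s_0),q_j(s_j-h))$. We obtain
$$|\kappa u_j+s_j-s_0|\le h+6\delta\kappa/r\le7\delta\kappa/r.\qquad\square$$

In either case the list contains a vector $v$ within $24\delta/r$ of $u$ or $-u$. In step 3, take $s$ within $r/4$ of $\lambda$ or $-\lambda$ accordingly. By (B), all subgradients at $p'$ are within $\delta$ of $g_1$. Their distance from $z+sv$ is therefore at most $2\delta+72\delta/r+r/4<r$, and the probe succeeds. Applying the procedure $T$ times yields the following.

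**Proposition 2.2:** *There is a set $P$, independent of $\xi$ and within $|\cdot|_1$-distance $\omega$ of $S$, such that only points of $P+\xi$ are probed. With probability at least $15/16$, the shift $\xi$ has the following property. If these probes obey their specification, and we start with a vector within $\delta$ of $\partial W(p^0+\xi)$, then we end with a successful probe at $p^1+\xi$. The size of $P$ and the numbers of probes and other operations are polynomial in $n,\ell,1/\sigma,1/r,1/\omega$.* □

## 3 A Global Optimization Algorithm Based on the Test

Let $W(c)=\max_{x\in X}f_c(x)$ and $\Omega=\mathbb R^n$. All subgradients of $W$ lie in $[0,1]^n$, and every maximizer of $f_c$ is a subgradient at $c$. We will use two immediate facts:

- A point that is $\rho$-optimal for $c$ belongs to $D_\rho(c)$.
- A point that is $\rho$-optimal for $c$ is $(\rho+|c-c'|_1)$-optimal for $c'$.

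To build a probe we must recover a maximizer from a rough guess. Nondegeneracy at all probed points does not suffice, because the resulting radius $r$ would shrink with $|P|$, while $|P|$ grows with $1/r$. We break this circle by first allowing six degenerate coordinates.

Let $k\in\{1,4\}$ and $0<\beta\le1/4$. Call $c$ *$(k,\beta)$-regular* if, for every maximizer $x^*$ of $f_c$, the continuous coordinates can be partitioned into sets $I,J,K$ such that

1) $I$ has at most $2(k-1)$ elements;
2) $\beta\le x_i^*\le1-\beta$ for $i\in J$, and $D^2f(x^*)[v,v]\le-\beta|v|^2$ for all $v$ supported on $J$;
3) $|\partial_if_c(x^*)|>\beta$ for $i\in K$.

For $i\in K$, we have $x_i^*=1$ if this derivative is positive and $x_i^*=0$ if it is negative.

**Lemma 3.1:** *Fix $p$. Except with probability at most $(2^{13}nL\beta/\sigma)^k$, all $c$ with $|c-p-\xi|_1\le\beta^3$ are $(k,\beta)$-regular.*

*Proof:* Put $q=p+\xi$, and consider such a $c$ and a maximizer $x^*$. Let $K$ consist of all continuous coordinates satisfying 3). Let $I_1$ consist of the other continuous coordinates with $x_i^*\notin[\beta,1-\beta]$.

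Suppose that $I_1$ has at least $k$ elements. Move $k$ of these coordinates freely within their intervals $[0,\beta]$ or $[1-\beta,1]$. This lowers $f_c$ by at most $k\beta^2+L\beta^2/2$. Hence a projection of $D_{6L\beta^2}(q)$ contains one of at most $(2n)^k$ fixed cubes of side $\beta$. By Lemma 2.1(a), this has probability at most $(48nL\beta/\sigma)^k$.

Otherwise, let $J$ initially consist of the remaining continuous coordinates. On these, the gradient of $f_c$ vanishes at $x^*$. As long as some $v$ supported on $J$ has $|v|=1$ and $D^2f(x^*)[v,v]>-\beta$, remove from $J$ a coordinate with $|v_i|=1$. If fewer than $k$ coordinates are removed, they form together with $I_1$ the required set $I$.

Suppose instead that we obtain vectors $v^1,\dots,v^k$. The points $x^*\pm\beta v^j$ lie in $X$ and lose at most $\beta^3/2+L\beta^3/6$ in $f_c$. They therefore belong to $D_{2L\beta^3}(q)$. On the $k$ removed coordinates, the $v^j$ form a triangular matrix with diagonal entries $\pm1$ and all entries in $[-1,1]$. By substitution, every vector of $[-1,1]^k$ is a combination of its columns with coefficients of total absolute value at most $1+2+4+8=15$. Thus $q$ is $(k,\beta/8,2L\beta^3)$-wide. By Lemma 2.1(b), this has probability at most $(2^{12}nL\beta/\sigma)^k$.

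Both exceptional events depend only on $q$, and adding their probabilities proves the lemma. □

**Lemma 3.2:** *Let $c$ be $(4,\beta)$-regular and let $r=\beta/(4L)$. Given $z$ within $r$ of a maximizer $x^*$ of $f_c$, and $0<t\le1$, one can find a $t^2$-optimal point for $c$ in a number of steps polynomial in $n,L,|c|_1,1/t$.*

*Proof:* Let $Q$ be the set of points of $X$ within $r$ of $z$. They all have the same binary part, so $Q$ is a box of diameter at most $2r$ containing $x^*$.

Try all sets $I$ of at most six continuous coordinates. Fix every other continuous coordinate whose range in $Q$ contains 0 or 1 at that value. For the correct $I$, this fixes exactly the coordinates in $K$, at their values in $x^*$, because $2r<\beta$.

Let the coordinates in $I$ run through a grid in $Q$ of mesh at most $t^2/(2L+2|c|_1)$. For each grid point there remains a box in the coordinates $J$. One of these boxes contains a $t^2/2$-optimal point. On each of them $f_c$ is concave, because $2Lr<\beta$.

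For a concave function on a box, $m$ steps of the Frank–Wolfe method give error at most $2C/(m+2)$, where $C$ bounds $|D^2f[v,v]|$ for all differences $v$ of points in the box [9]. Here $C\le L$. Perform $\lceil4L/t^2\rceil$ steps in each box, and output the best point found. □

We now fix the parameters. Let $x^0$ consist of the given element of $Y$ followed by zeros. Put
$$p^0_i=(2L+2)(2x_i^0-1),\qquad p^1=0,\qquad \ell=n(2L+2),\qquad\sigma=\epsilon/(2n).$$
Then $x^0$ maximizes $f_{p^0+\xi}$. Indeed, moving to $x\in X$ loses at least $(2L+1)|x-x^0|_1$ in the linear term and gains at most $2L|x-x^0|$ in $f$.

First choose $\beta$ with $4\ell\beta(2^{13}nL/\sigma)^4\le1/16$. Put $r=\beta/(4L)$ and $\omega=\min\{\sigma,\beta^3/2\}$. This determines $\delta$ and the set $P$ of Proposition 2.2. There are at most $4\ell/\beta^3$ points on $S$ such that every point of $P$ is within $|\cdot|_1$-distance $\beta^3$ of one of them. Applying Lemma 3.1 at these points shows that, with probability at least $15/16$,

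(C) every $c\in P+\xi$ is $(4,\beta)$-regular.

Next choose $\gamma$ with $2^{13}|P|nL\gamma/\sigma\le1/16$, and put $a=\min\{\delta,\gamma/(2L)\}$. Choose $\rho\le\epsilon/2$ with $32|P|n\rho/(\sigma a^2)\le1/16$. By Lemmas 3.1 and 2.1(b), each of the following holds with probability at least $15/16$:

(D) every $c\in P+\xi$ is $(1,\gamma)$-regular;

(E) for every $c\in P+\xi$, any two $\rho$-optimal points have distance less than $a$.

Finally put $t=\min\{\gamma/2,\rho/(4nL)\}$. All these numbers can be taken to be inverse polynomials in $n,L,1/\epsilon$. We use a $\rho/2$-test. The next procedure receives $c$ and a guess $z$.

> **PROCEDURE PROBE**
>
> 1. Run the algorithm of Lemma 3.2. IF it produces no point, FAIL. Otherwise call the point $x$.
> 2. Round every continuous coordinate of $x$ at distance less than $\gamma/2$ from 0 or 1 to that value. Call the result $\hat x$.
> 3. Put $\hat c_i=-\partial_if(\hat x)$ for the remaining continuous coordinates, and $\hat c_i=c_i$ for all others.
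> 4. IF $|\hat c-c|_1\le\rho/2$ and the test accepts $(\hat x,\hat c)$, RETURN $\hat x$. ELSE FAIL.

Assume (C), (D) and (E). Let $c\in P+\xi$, and let $x^*$ maximize $f_c$.

**Claim 5:** A returned point is $\rho$-optimal for $c$ and within $\delta$ of $x^*$.

*Proof:* It is $\rho/2$-optimal for $\hat c$, hence $\rho$-optimal for $c$. Now use (E) and $a\le\delta$. □

**Claim 6:** If $|z-x^*|\le r$, the procedure does not fail.

*Proof:* By (C) and Lemma 3.2, $x$ is $t^2$-optimal. Since $t^2\le\rho$, (E) shows that $x$ lies in $U=\{y\in X:|y-x^*|<a\}$. All points of $U$ have the same binary part.

Let $J,K$ be the partition given by (D), in which $I$ is empty. Since $La\le\gamma/2$, the derivatives $\partial_if_c$ with $i\in K$ keep their signs on $U$. For the same reason, $f$ is strictly concave on $U$ in the coordinates $J$.

As $a\le\gamma/2$, step 2 rounds exactly the coordinates in $K$, to their values in $x^*$. This does not decrease $f_c$. Thus $\hat x\in U$ is still $t^2$-optimal. For $i\in J$, both points $\hat x\pm te_i$ are feasible, so
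$$t\,|\partial_if_c(\hat x)|-Lt^2/2\le t^2.$$
It follows that $|\hat c-c|_1\le2nLt\le\rho/2$.

Now let $y$ be any maximizer of $f_{\hat c}$. It is $\rho/2$-optimal for $c$, so $y\in U$. For $i\in K$ we have $\hat c_i=c_i$, and the sign of the derivative forces $y_i=x_i^*=\hat x_i$. On the segment from $\hat x$ to $y$, the function $f_{\hat c}$ is therefore strictly concave, with derivative zero at $\hat x$. Hence $y=\hat x$. So $\hat x$ is the unique maximizer of $f_{\hat c}$, and the test accepts. □

By Claims 5 and 6, the procedure is a probe of radius $r$ at every point of $P+\xi$. Conditions (A)–(E) hold together with probability at least $3/4$. In that case Proposition 2.2, started from $x^0$, yields a $\rho$-optimal point for $c=\xi$. Since $\rho+|\xi|_1\le\epsilon$, this point is $\epsilon$-optimal for $c=0$. The number of steps is polynomial, and Theorem 1.1 is proved. □

## 4 The Geometric Case

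For a geometric problem, the test accepts only point sets as input, and we cannot add a linear function to the objective. We can only move the points, on which the objective depends nonlinearly. Proposition 2.2 still applies.

Consider a minimization problem with finitely many solutions $x$ and twice continuously differentiable costs $F_x(p)$, $p\in\Omega$, whose gradients can be evaluated. Let $B\ge1$ bound $|p|$, $|\nabla F_x(p)|$ and the spectral norm of $\nabla^2F_x(p)$ on $\Omega$. Call $p$ *decodable with accuracy $r'\le 1$* if the following holds for every $x$ optimal at $p$. From $p$ and any vector within $r'$ of $\nabla F_x(p)$, a fixed polynomial time algorithm computes a list of solutions containing $x$.

**Lemma 4.1:** *The function*
$$W(p)=\frac1{2B^2}\Big(\frac B2\|p\|^2-\min_xF_x(p)\Big)$$
*is convex, with subgradients in $[-1,1]^n$. At points decodable with accuracy $r'$, an exact optimality test gives a probe of radius $r'/(2B^2)$. A successful probe also produces an optimal solution.*

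*Proof:* $W$ is a maximum of finitely many convex functions, whose gradients $(Bp-\nabla F_x(p))/(2B^2)$ lie in $[-1,1]^n$. For optimal $x$, this vector is a subgradient of $W$. Given $z$, decode $Bp-2B^2z$ and test all solutions on the list. If one is optimal, return its subgradient, evaluated to precision $\delta$. Otherwise fail. □

In the $k$-means problem, we partition the input points into $k$ nonempty clusters so as to minimize the sum of squared distances to the cluster centroids.

**Theorem 4.2:** *Consider the Euclidean Traveling Salesman Problem for $m$ rational points in $[0,1]^2$, or $k$-means for $m$ rational points in $[0,1]^d$, $d\ge2$. Suppose that an exact optimality test is available for all rational instances with the same $m$, dimension and $k$. Then a solution within additive error $\epsilon$ of the optimum can be found with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.*

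*Proof:* Sort the points by first coordinate, and add $i\Delta$ to the first coordinate of the $i$-th point. Call the resulting configuration $p^1$, and put $\sigma=\Delta^3/100$. We take $\Delta\le1/m$ to be a sufficiently small inverse polynomial. Then every solution optimal at $p^1+\xi$ is within $\epsilon$ of the optimum for the original input.

The configuration $p^0$ will have the same first coordinates as $p^1$. Take $\Omega=S+(-3\sigma,3\sigma)^n$, where $n$ is the total number of coordinates. On $\Omega$, first coordinates of distinct points differ by at least $\Delta/2$, so $B$ is polynomially bounded for both problems. By Proposition 2.2 and Lemma 4.1, it remains to provide a solved starting instance and a decoder.

*Traveling salesman.* In $p^0$, put the cities on the parabola $y=x^2$. For a triple of cities, let $\det$ be twice the signed area of their triangle. Initially $|\det|\ge2\Delta^3$, and the shift changes it by at most $14\sigma$. So the cities of $p^0+\xi$ are in convex position, and the tour along their convex hull is optimal.

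We next show that, for a suitable $\theta$, at each probed configuration at most one triple has $|\det|\le\theta$. The function $\det$ is affine in the second coordinate of each of its cities, with slope at least $\Delta/2$ in absolute value. Of two different triples, the second contains a city not in the first. Hence, for fixed $p\in S$, both have $|\det|\le2\theta$ at $p+\xi$ with probability at most $(16\theta/(\Delta\sigma))^2$.

On $\Omega$, $\det$ is 5-Lipschitz with respect to $|\cdot|_1$. Take $\omega\le\theta/10$, and cover $S$ to within $|\cdot|_1$-distance $\theta/10$ by at most $20\ell/\theta$ points. The assertion then fails with probability at most
$$\frac{20\ell}{\theta}\,m^6\Big(\frac{16\theta}{\Delta\sigma}\Big)^2,$$
which is at most $1/16$ for an inverse polynomial $\theta$.

Consider a city outside the exceptional triple. Regard the unit vectors pointing to it from the other cities as complex numbers. All Euclidean distances are less than 6, so any two of these numbers satisfy $|a\pm b|\ge\theta':=\theta/36$. The gradient of the tour length with respect to this city is $a+b$, where $a$ and $b$ belong to its two neighbours. Let $\{a',b'\}$ be a different pair, with $a'\notin\{a,b\}$, and put
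$$\Phi(s)=\bar s\,a'^2-|s|^2a'+s.$$
Then $\Phi(a+b)=\overline{(a+b)}\,(a'-a)(a'-b)$ and $\Phi(a'+b')=0$. As $\Phi$ is 6-Lipschitz for $|s|\le2$, the two sums differ by at least $\theta'^3/6$.

Thus a gradient known to accuracy $\theta'^3/20$ determines both neighbours of every city outside the exceptional triple. At most three possible edges remain undecided, so the list has at most eight tours.

*$k$-means.* Obtain $p^0$ from $p^1$ by adding $10md\min\{i,k\}$ to the second coordinate of the $i$-th point. At $p^0+\xi$, the resulting $k$ groups form a clustering of cost at most $9md$. Any cluster meeting two groups costs at least $(10md-2)^2/2$. So the groups are optimal.

Let $A,A'$ be clusters of an optimal solution at a point of $\Omega$, with centroids $\mu,\mu'$. If both are singletons, then $\|\mu-\mu'\|\ge\Delta/2$. Otherwise, say $A$ contains a point $y$ with $\|y-\mu\|\ge\Delta/4$. Moving $y$ to $A'$ does not lower the cost, so
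$$\frac{|A'|}{|A'|+1}\|y-\mu'\|^2\ge\frac{|A|}{|A|-1}\|y-\mu\|^2.$$
Hence $\|y-\mu'\|\ge(1+\frac1{3m})\|y-\mu\|$, and $\|\mu-\mu'\|\ge\Delta/(12m)$.

The gradient of the cost with respect to any point $y\in A$ is $2(y-\mu)$. A gradient known to accuracy $\Delta/(50md)$ therefore locates the centroid of each point's cluster to within Euclidean distance $\Delta/(100m)$. This determines the clustering. □

**Corollary 4.3:** *If optimal tours through rational points in the Euclidean plane can be recognized in polynomial time, then NP = RP.*

*Proof:* It is NP-complete to decide whether a connected induced subgraph of the integer grid has a Hamiltonian cycle [8]. Place its $m$ vertices in the unit square by a translation and scaling by $1/m$. Hamiltonian cycles then have length 1, and all other tours have length at least $1+(\sqrt2-1)/m$. Apply Theorem 4.2 with $\epsilon=1/(3m)$. □

## 5 The Case of Two Bounded Derivatives

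We construct functions on which even an exact test is of little use. For convenience the domain is $[-10,10]^n$, and all distances in this section are Euclidean. Let $T\ge1$ be the number of oracle calls allowed, and put
$$\mu=\frac1{4T},\qquad s=\frac{\mu}{\sqrt n},\qquad b(x)=\max\{0,1-\|x\|^2\}^4.$$
Partition space into cubical cells of side $s$. In each cell $C$, choose $y_C$ uniformly in the concentric cube of side $s/2$. Choose $y$ uniformly in the ball $\|y\|\le2$. All choices are independent. Define
$$f(x)=-\|x\|^2+10\,b(x-y)+2\mu^2\sum_Cb\big(8(x-y_C)/s\big).$$
We call the set where the second term is positive the *large bump*, and define the *small bumps* in the same way. Each small bump lies inside its own cell.

A fixed point lies in any given bump with probability at most $2^{-n}$. Since $f(y)\ge6$, while $f\le1/8$ outside the large bump, every point within 1 of the maximum lies in the large bump. The function and its first two derivatives are bounded by a polynomial in $n$. The third derivative is bounded by $T$ times such a polynomial.

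**Claim 7:** If $\|x\|\le9$ and $x$ lies in no bump, then $x$ maximizes no $f_c$.

*Proof:* Stationarity would force $c=2x$. For the cell $C$ containing $x$, we would then have $f_c(y_C)\ge f_c(x)-\mu^2+2\mu^2$. □

**Claim 8:** If $\|x\|\ge8$, the answer of the exact test to $(x,c)$ depends only on the restriction of $f$ to the ball of radius $3\mu$ around $x$.

*Proof:* Let $x^\circ$ maximize $-\|\cdot\|^2+c\cdot(\cdot)$ over the box. Passing from $x^\circ$ to a feasible point $x'$ lowers this quadratic by at least $\|x'-x^\circ\|^2$. Thus every maximizer of $f_c$ is at distance less than 4 from $x^\circ$. If it lies outside the large bump, its distance is at most $\sqrt2\mu$.

If $\|x-x^\circ\|>\sqrt2\mu$, the answer is therefore no. Otherwise $\|x^\circ\|>7$, so no maximizer lies in the large bump, and all maximizers are within $3\mu$ of $x$. □

Fix the random choices of an algorithm. Let $\mathcal C_t$ be the set of cells containing a point of norm at least $9-4\mu t$. We simulate the $t$-th call, made at a point $x$, as follows.

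- If the cell of $x$ belongs to $\mathcal C_{t-1}$, answer truthfully. Here $\|x\|\ge8$, and by Claim 8 the answer depends only on the $y_C$ with $C\in\mathcal C_t$.
- Otherwise, report the value and gradient of $-\|x\|^2$, and let the test reject.

In this simulation, the $t$-th query depends only on the $y_C$ with $C\in\mathcal C_{t-1}$. In the second case it therefore lies in a bump with probability at most $2\cdot2^{-n}$. If this never happens, then by Claim 7 the simulation agrees with the true run. The simulated output is independent of $y$, so it lies in the large bump with probability at most $2^{-n}$. The algorithm thus succeeds with probability at most $(2T+1)2^{-n}$. Rescaling to the unit cube, we obtain the following.

**Proposition 5.1:** *Let $1\le T\le2^{n-3}$. There is a distribution of functions on $[0,1]^n$, with derivatives of order at most two bounded by $n^{O(1)}$ and third derivatives bounded by $Tn^{O(1)}$, that has the following property. No algorithm using $T$ evaluations and exact optimality tests finds a point within 1 of the maximum with probability greater than $1/2$.* □

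Taking $T=2^{n-3}$ shows that Theorem 1.1 fails if $L$ bounds only the function and its first two derivatives.

## 6 Remarks

1. The plan of deforming a solved instance, and of reading off the next solution from the response of a test to small changes of the objective, is due to Hohmann and Kern [6]. The closest general results are those for linear 0/1-programs [15, 16]. Within that class they are stronger than Theorem 1.1, being deterministic and exact. The contribution here is the passage to continuous nonconvex and geometric problems. Hardness proofs for recognizing optimal solutions of particular discrete problems are given and discussed in [4]. A sufficient optimality test for $k$-means appears in [7].

2. For $k=1$, Lemma 2.1 is a continuous relative of the isolating lemma [11] and of the winner gap bound [2]. Near ties among several 0/1-solutions are estimated in [13]. For general $k$, the lemma is a quantitative counterpart of the fact that a convex function has subdifferentials of dimension at least $k$ only on a set of codimension at least $k$ [1]. Randomly shifted segments are used in [3] for the closest vector problem. Finite differences at a random point are used in [10] to obtain separating hyperplanes from membership tests, an idea related to Claim 4.

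3. It is classical that maximizers are nondegenerate under almost all perturbations [14], and generic one-parameter problems are the subject of [5]. Lemma 3.1 supplies polynomial bounds for global maximizers along a whole path. The test then locates the point where a jump lands, which local information cannot do.

4. The exponents in our bounds are large, and we have not tried to reduce them. We do not know whether randomization can be avoided in Theorem 1.1, or which constraints on the continuous variables can replace the box. Proposition 2.2 makes no assumption on the feasible set, so for a new class of constraints it is enough to supply a solved starting instance and a probe.
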